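\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\far}{\mathtt{far}}
\newcommand{\prune}{\mathtt{prune}}
\newcommand{\fast}{\mathtt{fastcoreset}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The round complexity of core-set consensus:\\
a trade-off between size and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-set consensus lets a network solve a high-dimensional minimum enclosing
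ball problem by agreeing on an $\eps$-core-set, that is, a subset of the data
whose own optimal center is $(1+\eps)$-optimal for all the data. We determine
how long this task must take. Consider $N$ nodes with shared randomness, dynamic
diameter $D\ge3$, and messages of $N^\beta$ points for a fixed $0<\beta<1$. For
small $\eps$, agreeing on an $\eps$-core-set of at most $K\ge2/\eps$ points
takes
\[
\Theta\Big(D\Big(\frac1{K\eps^2}+\frac1{\sqrt\eps}\Big)\Big)
\]
rounds in the worst case, provided that $N$ exceeds a polynomial in $D$ and $K$
and the dimension is $\Omega(\eps^{-4}\log N)$. The upper bound is attained by
an anonymous algorithm on directed, time-varying graphs. The lower bound holds
on a fixed undirected tree, for randomized algorithms with arbitrarily encoded
messages. Thus the classical $1/\eps$ rate cannot be improved for core-sets of
size $O(1/\eps)$, a quadratic speed-up is available at size $\eps^{-3/2}$, and
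larger sizes give nothing more. In this regime core-sets are harder to find than
approximate centers, for which $O(D\eps^{-1/3})$ rounds suffice.
\end{abstract}

\section{Introduction}

Several classifiers, including $2$-norm support vector machines with normalized
kernels, are trained by computing a minimum enclosing ball in a space of high
dimension \cite{tsang}. This problem has $\eps$-core-sets of
$\lceil1/\eps\rceil$ points, whatever the number and the dimension of the
samples \cite{bhi,bc08}. Training on the core-set alone then gives a nearly
optimal answer. Notarstefano \cite{notarstefano}, building on constraints
consensus \cite{nb}, proved that peers who exchange candidate core-sets over a
directed, time-varying graph agree on one in finite time. That analysis gives no
rate. We ask how fast any algorithm can reach such an agreement, and how much
time is lost by insisting on a small core-set.

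Two bodies of work bear on the question. The first concerns algorithms. The
greedy method of B\u{a}doiu and Clarkson \cite{bc03}, a form of the Frank--Wolfe
method \cite{clarkson}, builds a core-set of size $O(1/\eps)$ from $O(1/\eps)$
successive farthest-point computations. Flooding each of them through a network
of diameter $D$ takes $O(D/\eps)$ rounds in total. If only an approximate center
is wanted, acceleration lowers the iteration count, up to logarithms, to
$\eps^{-1/2}$ \cite{aly}, and ball-oracle acceleration lowers it to
$\eps^{-1/3}$ \cite{ball,thinking,ballgame}. These faster methods do not provide
core-sets, because re-solving the problem on the points they select may move the
center too far. The sampling methods of \cite{akz,cgw} use a number of passes
that grows with the dimension.

The second concerns lower bounds. For one pass over a stream, a constant
approximation barrier was found in \cite{as}, and its exact value in \cite{ghm}.
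Bounds on total communication for deterministic sparse learning are given in
\cite{bellet}, and multi-pass bounds for exact low-dimensional linear programs
in \cite{akz}. We know of no earlier lower bound that relates the size of a
core-set to the number of rounds needed to find it.

We make two contributions. First, we prove that a core-set of at most $K$ points
requires $\Omega(D/(K\eps^2)+D/\sqrt\eps)$ rounds when the dimension is high and
both the messages and $K$ are small compared with the data set. In particular,
the task considered in \cite{notarstefano} needs $\Omega(D/\eps)$ rounds. The
hard instance hides a chain of points among orthogonal decoys, and a small
core-set is forced to contain the whole chain. Second, for $K\ge2/\eps$ we give
a randomized consensus algorithm whose messages hold a number of points that is
at least a fixed polynomial in $1/\eps$. It matches the lower bound up to a
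constant when $N$ is polynomial in the message size, and up to a factor
$(\log N)^{1/4}$ with messages of $\mathrm{poly}(1/\eps)$ points.

Several of our tools come from earlier work. The algorithm uses ball acceleration
\cite{ball}, Gaussian smoothing with samples reused at nearby points
\cite{bjlls,resque}, a search along a segment as in geometric descent
\cite{bls}, and the exchange step of \cite{bc08}. Our communication problem is a
relative of pointer chasing \cite{nw} and hidden-pointer chasing \cite{ack}, and
we analyze it by a simulation in the spirit of \cite{gpw,myz}. The versions we
need are proved below.

Section~\ref{sec:frame} gives the model and the results.
Section~\ref{sec:alg} describes and analyzes the algorithm, and
Section~\ref{sec:lower} proves the lower bound.

\section{Distributed core-set framework}
\label{sec:frame}

Node $i\in[N]=\{1,\dots,N\}$ knows a point $s_i\in\real^d$. Repetitions are
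allowed, and $S$ denotes the set of all the points. For a finite nonempty set
$P$, let $c(P)$ and $r(P)$ be the center and the radius of its minimum enclosing
ball, so that
\[
r(P)^2=\min_{z\in\real^d}\max_{s\in P}\|z-s\|^2 .
\]
Write $c_*=c(S)$ and $r_*=r(S)$. As in \cite{notarstefano}, a nonempty set
$C\subseteq S$ is an \emph{$\eps$-core-set} if
\begin{equation}
\|s-c(C)\|\le(1+\eps)r_*\qquad\text{for all }s\in S.
\label{eq:def}
\end{equation}
This is a center-conform notion in the terminology of \cite{bk}. It asks for
more than $r(C)\approx r_*$.

For a probability vector $x$ on the points, define the mean and the variance
\[
m(x)=\sum_ix_is_i,\qquad
V(x)=\sum_ix_i\|s_i-m(x)\|^2=\frac12\sum_{i,j}x_ix_j\|s_i-s_j\|^2 .
\]
For every $z$,
\begin{equation}
\sum_ix_i\|z-s_i\|^2=V(x)+\|z-m(x)\|^2 .
\label{eq:var}
\end{equation}
By Lagrangian duality, $r(P)^2$ is the maximum of $V(x)$ over the vectors $x$
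supported on $P$. A maximizer, which we call \emph{optimal for $P$}, has
$m(x)=c(P)$ and is supported on points at distance $r(P)$ from $c(P)$.

In round $t=1,2,\dots$ the nodes send messages along the edges of a digraph
$\mathcal G(t)$ and then update their states. Local computation is exact and is
not counted. All nodes have the same random seed, independent of the data. We
use two connectivity conditions.

\begin{assumption}[Joint strong connectivity]
\label{ass:joint}
For every $t$, the union of the graphs $\mathcal G(\tau)$, $\tau\ge t$, is
strongly connected.
\end{assumption}

\begin{assumption}[Dynamic diameter $D$]
\label{ass:diam}
A token flooded from any node, starting at any time, reaches all nodes within
$D$ rounds.
\end{assumption}

An algorithm is \emph{correct at time $t$} if, after round $t$, all nodes hold
the same $\eps$-core-set and this set has at most $K$ points.

\begin{theorem}[Upper bound]
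\label{thm:upper}
There is an absolute constant $c_0$ with the following property. Let
$0<\eps<1$, $K\ge2/\eps$, $M\ge c_0\eps^{-14}$, and $N\le M^L$ with
$1\le L\le\eps^{-2}$. In Algorithm~\ref{alg:main} every message consists of at
most $M$ input points, and:
\begin{enumerate}
\item[(i)] under Assumption~\ref{ass:joint}, for every seed, the algorithm is
correct from some finite time on;
\item[(ii)] under Assumption~\ref{ass:diam}, with probability at least $9/10$,
this time is
\[
O\Big(D\Big(\frac1{K\eps^2}+\frac{L^{1/4}}{\sqrt\eps}\Big)\Big).
\]
\end{enumerate}
The nodes know $\eps,K,M,L$. They need no identifiers and no knowledge of $D$ or
of the time.
\end{theorem}

For $L>\eps^{-2}$ the displayed expression would exceed the greedy bound
$D/\eps$, so that range is of no interest.

\begin{theorem}[Lower bound]
\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let
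$0<\eps\le2^{-11}$, $K\ge1/\eps$, $D\ge3$, $B\ge1$, and
\begin{equation}
DB+K\log_2N\le\eps^4N,\qquad d\ge c_1\eps^{-4}\ln N .
\label{eq:regime}
\end{equation}
There are a fixed undirected tree with $N$ nodes and diameter $D$, and a
distribution of inputs, such that every randomized algorithm with $B$-bit
messages is correct with probability at most $1/5$ at any given time
\[
t\le c_2D\Big(\frac1{K\eps^2}+\frac1{\sqrt\eps}\Big).
\]
All the input points come from a fixed list of $N^{O(1)}$ points of $\real^d$.
\end{theorem}

On these inputs a message of $M$ input points can be encoded in $O(M\log N)$
bits. Taking $M=N^\beta$ and $L=1/\beta$ therefore makes the theorems meet.

\begin{corollary}
Fix $\beta\in(0,1)$. Let $\eps$ be small enough, $K\ge2/\eps$, $D\ge3$,
$N\ge(DK)^{c}$ for a large enough $c=c(\beta)$, and $d\ge c_1\eps^{-4}\ln N$.
With messages of $N^\beta$ input points, the optimal worst-case time to be
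correct with probability $9/10$ under Assumption~\ref{ass:diam} is
$\Theta(D/(K\eps^2)+D/\sqrt\eps)$. The constants depend only on $\beta$.
\end{corollary}

\section{Accelerated core-set consensus algorithm}
\label{sec:alg}

The algorithm first collects a set whose radius is accurate to about
$\eps^{3/2}$, which is much better than the final tolerance. It then runs
exchange steps until \eqref{eq:def} holds. Each exchange gains about $\eps^2$,
so few of them are needed. Throughout this section the parameters are those of
Theorem~\ref{thm:upper}.

\subsection{Core-sets: preliminaries}

The next two estimates are the ones behind the exchange method of \cite{bc08}.

\begin{lemma}
\label{lem:swap}
\begin{enumerate}
\item[(i)] If $|P|=j+1\ge2$, then some $b\in P$ satisfies
$r(P\setminus\{b\})^2\ge(1-j^{-2})r(P)^2$.
\item[(ii)] If $P=C\cup\{a\}$ and $\|a-c(C)\|>(1+\eps)r(P)$, then
$r(C)^2\le(1-\eps^2)r(P)^2$.
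\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x$ be optimal for $P$, and let $b$ have the least weight, so
$x_b\le1/(j+1)$. Delete $b$ and renormalize to obtain $x'$. Then
$\|m(x')-c(P)\|\le x_br(P)/(1-x_b)\le r(P)/j$. Identity \eqref{eq:var} at
$z=c(P)$ gives $V(x')\ge(1-j^{-2})r(P)^2$.

(ii) The triangle inequality gives $\|c(P)-c(C)\|>\eps r(P)$. Identity
\eqref{eq:var}, with $x$ optimal for $C$ and $z=c(P)$, gives
$r(C)^2+\|c(P)-c(C)\|^2\le r(P)^2$.
\end{proof}

Let $\prune(P)$ repeatedly delete the point whose removal leaves the largest
radius, until at most $K$ points remain. Since
$\prod_{j\ge K}(1-j^{-2})=1-1/K$, we have
\begin{equation}
r(\prune(P))^2\ge(1-1/K)\,r(P)^2 .
\label{eq:prune}
\end{equation}

\subsection{Algorithm description}

The local routine reads its input set $X$ only through queries $\far(y)$, which
return the point of $X$ farthest from $y$. All ties, here and elsewhere, are
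broken lexicographically. A \emph{batch} is a group of queries that are all
chosen before any of them is answered. Set
\[
\delta=L^{1/4}\eps^{3/2}/8\le\eps/8,\qquad J=\lceil c_3\eps^{-3}\rceil,
\]
where $c_3$ is a large absolute constant.

\medskip
\noindent\textbf{function} $\fast(X)$
\begin{algorithmic}[1]
\STATE $u=\far(0)$, $u'=\far(u)$. If $u'=u$, return $\{u\}$. Otherwise take
$\|u-u'\|$ as the unit of length.
\STATE $z=u$, $P=\{u,u'\}$, $G=1$.
\STATE While $G>\delta$, update $(z,P,G)$ by one stage, as defined below.
\STATE $C=\prune(P)$.
\STATE $a=\far(c(C))$. If $\|a-c(C)\|\le(1+\eps)\,r(C\cup\{a\})$, return $C$.
\STATE $C=\prune(C\cup\{a\})$. Go to step 5.
\end{algorithmic}
\medskip

After step 1 we have $1/2\le r(X)\le1$, and $X$ has diameter at most $2$.

\emph{One stage.} Put
\begin{equation}
\sigma=\frac{G}{8\sqrt{2L\ln M}},\qquad
\rho=\frac{\sigma\sqrt{\ln M}}4,\qquad
\alpha=\Big(\frac{8\rho^2}{G}\Big)^{1/3}=\Big(\frac{G}{256L}\Big)^{1/3}.
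\label{eq:par}
\end{equation}
Let $\mathcal T$ be the tube of points within distance $\rho$ of the segment
$[z,c(P)]$, and let $\Pi$ be the projection onto $\mathcal T$. Starting from
$\bar a_0=z$, compute for $i=1,\dots,J$
\begin{equation}
y_i=\Pi(\bar a_{i-1}),\qquad a_i=\far(y_i+\sigma g_i),\qquad
\bar a_i=\frac{a_1+\dots+a_i}{i},
\label{eq:inner}
\end{equation}
where the $g_i$ are nearly standard Gaussian vectors. The stage returns
\[
z^+=\frac1J\sum_{i=1}^Jy_i,\qquad P^+=P\cup\{a_1,\dots,a_J\},\qquad
G^+=(1-\alpha/4)G .
\]
The point $\Pi(y)$ lies between $y$ and its projection onto the segment. Hence
$z$ and all the $y_i$ stay in the convex hull of $X$.

The values of $G$ do not depend on the data, and
\begin{equation}
(G^+)^{-1/3}\ge G^{-1/3}(1+\alpha/12)\ge G^{-1/3}+\frac1{77L^{1/3}} .
\label{eq:rate}
\end{equation}
So the number of stages is $T=O((L/\delta)^{1/3})=O(L^{1/4}\eps^{-1/2})$. From
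$G>\delta$ and $L\le\eps^{-2}$ we also get, in every stage,
\begin{equation}
T=O(1/\eps),\qquad \alpha=\Omega(\eps),\qquad \alpha G=\Omega(\eps^2),\qquad
\rho=\Omega(\eps^2).
\label{eq:sizes}
\end{equation}

\emph{One batch per stage.} We generate the $g_i$ so that all the queries in
\eqref{eq:inner} can be asked in advance. Set
\[
\tau=\frac1{40TJ},\qquad A=\frac{M^{1/4}}\tau,\qquad
\ell=\lceil2A\ln(1/\tau)\rceil .
\]
Let $Y$ consist of $\lceil2/\rho\rceil+1$ equally spaced points of $[z,c(P)]$,
including its endpoints. For each $\bar y\in Y$ and $i\in[J]$, take from the
seed a fresh list of $\ell$ standard Gaussian vectors $g$. Query all the points
$\bar y+\sigma g$ in one batch.

At step $i$ of \eqref{eq:inner}, let $\bar y\in Y$ be nearest to $y_i$, and put
\[
w=(y_i-\bar y)/\sigma,\qquad \Lambda(g)=\exp\big(\ip gw-\|w\|^2/2\big).
\]
Scan the list of $(\bar y,i)$, accepting each $g$ with probability
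$\min\{1,\Lambda(g)/A\}$. Take the first accepted $g$, or the last one if none
is accepted, and set $g_i=g-w$. Then $y_i+\sigma g_i=\bar y+\sigma g$ has
already been queried.

\emph{The distributed algorithm.} The \emph{trace} of a run of $\fast$ is the
set of all answers to its queries. Each node runs the routine on the points it
currently sees and forwards the trace. Every run, at every node and in every
round, uses the same seed for all its random choices.

\begin{algorithm}[H]
\caption{Accelerated core-set consensus (node $i$)}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{State:} a trace $W_i$ and a candidate core-set $C_i\subseteq W_i$
\STATE \textbf{Initialization:} $X_i=W_i=C_i=\{s_i\}$
\STATE \textbf{Message:} $W_i$
\STATE \textbf{Update:} let $X_i$ be the union of $\{s_i\}$, $W_i$ and the
messages received; set $C_i=\fast(X_i)$, and let $W_i$ be the trace of this run
\end{algorithmic}
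\end{algorithm}

\subsection{Algorithm analysis}

We first analyze the stages with exact Gaussian vectors.

\begin{lemma}
\label{lem:stage}
Run the stages on $X=S$ with independent standard Gaussian vectors $g_i$. With
probability at least $19/20$, after every stage,
\[
\max_{s\in S}\|z-s\|^2-r(P)^2\le G .
\]
\end{lemma}

\begin{proof}
For a standard Gaussian vector $g$, define
\[
\phi(y,g)=\max_{s\in S}\big\{\|y-s\|^2-2\sigma\ip{s-c_*}g\big\},\qquad
\psi(g)=\max_{s\in S}\big\{-2\sigma\ip{s-c_*}g\big\},
\]
and $f_\sigma(y)=\E\phi(y,g)$. The maximum in $\phi$ is attained at
$\far(y+\sigma g)$. The function $f_\sigma(y)$ is convex in $y$ and in $\sigma$.
It is at least $f_0(y)=\max_s\|y-s\|^2$, and is therefore nondecreasing in
$\sigma\ge0$. Since $r_*\le1$, the Gaussian maximal inequality gives
$\E\psi\le2\sigma\sqrt{2\ln N}\le G/4$. Both $\phi$ and $\psi$ are
$2\sigma$-Lipschitz in $g$, so the Gaussian Poincar\'e inequality bounds their
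variances by $4\sigma^2$. See \cite{blm} for these two inequalities.

We prove the stronger invariant $f_\sigma(z)-r(P)^2\le G$. Initially
$f_\sigma(z)\le1+1/4$ and $r(P)^2=1/4$. Suppose that the invariant holds before
a stage, and write $f=f_\sigma$ for the $\sigma$ of that stage. As $\sigma$
decreases between stages, it suffices to show
\[
\Phi:=f(z^+)-r(P^+)^2\le G^+ .
\]

\emph{Step 1: the inner iteration.} Put $e=\alpha G/16$ and
\[
\bar a=\bar a_J,\quad \bar V=\frac1J\sum_i\|a_i-\bar a\|^2,\quad
\gamma=\operatorname{dist}(\bar a,\mathcal T),\quad
\kappa=-\frac{2\sigma}J\sum_i\ip{a_i-c_*}{g_i}.
\]
The point $y_{i+1}=\Pi(\bar a_i)$ minimizes $\sum_{l\le i}\|y-a_l\|^2$ over
$\mathcal T$. Induction on the number of terms, as in the follow-the-leader
analysis of \cite{kv}, gives
\[
\sum_{i=1}^J\|y_{i+1}-a_i\|^2\le\sum_{i=1}^J\|y_{J+1}-a_i\|^2=J(\bar V+\gamma^2).
\]
Moreover $\|y_{i+1}-y_i\|\le\|\bar a_i-\bar a_{i-1}\|\le2/i$, and all the
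distances involved are at most $2$. Thus
\[
\frac1J\sum_i\phi(y_i,g_i)=\frac1J\sum_i\|y_i-a_i\|^2+\kappa
\le\bar V+\gamma^2+\kappa+\frac{8(1+\ln J)}J .
\]
By \eqref{eq:sizes}, the last term is at most $e/2$ when $c_3$ is large.

\emph{Step 2: concentration.} Each of the three sequences
\[
\phi(y_i,g_i)-f(y_i),\qquad \phi(z,g_i)-f(z),\qquad \psi(g_i)-\E\psi
\]
consists of martingale differences of variance at most $4\sigma^2$. By
Chebyshev's inequality, their averages are all at most $e/2$ in absolute value,
except with probability $48\sigma^2/(Je^2)=O(1/(J\alpha^2))$. By
\eqref{eq:sizes}, this is at most $1/(20T)$ when $c_3$ is large. Outside the
exceptional event, convexity of $f$ and \eqref{eq:var} give
\begin{equation}
f(z^+)\le\bar V+\gamma^2+\kappa+e,\qquad
\bar V+\|z-\bar a\|^2+\kappa\le f(z)+e,\qquad \kappa\le G/4+e .
\label{eq:three}
\end{equation}

\emph{Step 3: primal or dual progress.} If $\gamma>0$, then
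$\|z-\bar a\|\ge\gamma+\rho$. So in all cases
$\|z-\bar a\|^2\ge\gamma^2+2\rho\gamma$, and \eqref{eq:three} yields
\begin{equation}
f(z^+)\le f(z)-2\rho\gamma+2e .
\label{eq:primal}
\end{equation}
If $\gamma>2\rho/\alpha^2$, then $2\rho\gamma>\alpha G/2$ by \eqref{eq:par}.
Hence $\Phi\le G-\alpha G/2+2e\le G^+$.

Otherwise $\alpha^2\gamma^2\le2\rho\gamma$. Mix an optimal vector for $P$ and
the empirical distribution of the $a_i$, with weights $1-\alpha$ and $\alpha$.
Its variance is a lower bound on $r(P^+)^2$. Since $\|\bar a-c(P)\|\ge\gamma$,
\begin{align*}
r(P^+)^2&\ge(1-\alpha)r(P)^2+\alpha\bar V+\alpha(1-\alpha)\gamma^2\\
&\ge r(P)^2+\alpha\big(\bar V+\gamma^2-r(P)^2\big)-2\rho\gamma\\
&\ge r(P)^2+\alpha(\Phi-G/4-2e)-2\rho\gamma ,
\end{align*}
where the last line uses \eqref{eq:three} and $r(P)\le r(P^+)$. Subtracting this
from \eqref{eq:primal} gives
\[
\Phi\le G+4e-\alpha(\Phi-G/4).
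\]
If $\Phi\ge3G/4$, the right side is at most $G^+$. If $\Phi<3G/4$, then
$\Phi\le G^+$ holds already. A union bound over the $T$ stages ends the proof.
\end{proof}

\begin{lemma}
\label{lem:routine}
For every nonempty $X\subseteq S$ and every seed, $\fast(X)$ makes at most $M$
queries and returns an $\eps$-core-set of $X$ with at most $K$ points. With
probability at least $9/10$, the run on $S$ uses
$O(1/(K\eps^2)+L^{1/4}/\sqrt\eps)$ batches.
\end{lemma}

\begin{proof}
A set returned in step 5 is an $\eps$-core-set because $r(C\cup\{a\})\le r(X)$.
By Lemma~\ref{lem:swap}, each execution of step 6 multiplies $r(C)^2$ by at
least
\[
\frac{1-K^{-2}}{1-\eps^2}\ge\exp(\eps^2-K^{-2})\ge\exp(3\eps^2/4).
\]
By \eqref{eq:prune}, the number of executions of step 5 is therefore at most
\begin{equation}
1+\frac4{3\eps^2}\Big(\ln\frac{r(X)^2}{r(P)^2}+\frac2K\Big),
\label{eq:finish}
\end{equation}
where $P$ is the set obtained in step 3. Since $r(P)\ge1/2$, this is always
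$O(\eps^{-2})$. By \eqref{eq:sizes}, the stages make
$O(TJ\ell\eps^{-2})=O(M^{1/4}\eps^{-10}\ln(2/\eps))$ queries. The total is at
most $M$ when $c_0$ is large.

Next we compare the vectors $g_i$ with Gaussian ones. Condition on all the
preceding steps of \eqref{eq:inner}. The list used at the current step is
independent of them. We have $\|y_i-\bar y\|\le2\rho$, so
$\|w\|^2\le(\ln M)/4$. The function $\Lambda$ is the density of $\mathcal N(w,I)$
with respect to $\mathcal N(0,I)$, and
\[
\E(\Lambda-A)_+\le\frac{\E\Lambda^2}{4A}=\frac{\exp(\|w\|^2)}{4A}\le\frac\tau4 .
\]
Each trial is thus accepted with probability at least $1/(2A)$, and all $\ell$
trials fail with probability at most $\tau$. An accepted vector has density at
least $\min\{\Lambda,A\}$, so its law is within total variation $\tau/4$ of
$\mathcal N(w,I)$. The conditional law of $g_i$ is therefore within $2\tau$ of
$\mathcal N(0,I)$. Coupling step by step, the run agrees with the one in
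Lemma~\ref{lem:stage} except with probability $2\tau TJ=1/20$.

With probability at least $9/10$, step 3 therefore ends with
$r(P)^2\ge r_*^2-\delta\ge(1-4\delta)r_*^2$. The logarithm in \eqref{eq:finish}
is then at most $8\delta=L^{1/4}\eps^{3/2}$. Adding the $T+2$ earlier batches
gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:routine} bounds the size of each trace. Fix the seed. Let the run
on $S$ have $Q$ batches, and let $R_j$ be the set of answers to its first $j$
batches. We show that there are times $t_j$ such that $R_j\subseteq X_i$ for all
nodes $i$ at all times $t\ge t_j$. We can take $t_0=0$.

Suppose that $t_j$ exists and $j<Q$. A point that answers a query on $S$ also
answers it on every subset containing that point. Hence, from time $t_j$ on,
every local run reproduces the first $j$ batches of the run on $S$, with their
answers, and then asks the same batch $j+1$. Let $a$ be an answer to that batch
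on $S$. Whenever $a\in X_i$, we now have $a\in W_i$, so node $i$ keeps $a$ and
forwards it. The owner of $a$ always has it. Thus $a$ is flooded from time
$t_j$ on. This gives a finite $t_{j+1}$ under Assumption~\ref{ass:joint}, and
$t_{j+1}\le t_j+D$ under Assumption~\ref{ass:diam}.

From time $t_Q$ on, all local runs coincide with the run on $S$. Both statements
now follow from Lemma~\ref{lem:routine}.
\end{proof}

\begin{remark}[Approximate centers]
\label{rem:center}
Stop the routine as soon as $G\le\eps/2$, and output $z$. By
Lemma~\ref{lem:stage}, the coupling above and $r_*\ge1/2$, with probability at
least $9/10$ every point is within $(1+\eps)r_*$ of $z$. By \eqref{eq:rate},
the network agrees on $z$ in $O(D(L/\eps)^{1/3})$ rounds. This is the exponent
of ball acceleration \cite{thinking,ballgame}. Theorem~\ref{thm:lower} shows
that core-sets cannot attain it.
\end{remark}

\section{Lower bound on the number of rounds}
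\label{sec:lower}

We construct a point set in which every small core-set contains a long chain. We
then show that two parties need many messages to locate the end of the chain.
Finally, we place the parties at the two ends of a network.

\subsection{A chain that every small core-set contains}

Let $0<h\le1/64$ and $0\le\eta\le1/2$. Put $\lambda=1-\eta$ and
$\nu=1+\lambda^2$, and let $b\in[1,2]$ solve $b^2=\nu+2bh$. Given orthonormal
vectors $e_1,\dots,e_k$, the \emph{chain} is
\[
p_1=b\,e_1,\qquad p_j=e_j-\lambda e_{j-1}\quad(2\le j\le k).
\]
Let $S$ consist of the chain and any number of \emph{decoys}. These are vectors
of squared norm $\nu$, orthogonal to one another and to all the $e_j$.

The point $p_1$ pulls the center by about $h$ in the direction $e_1$. This
pushes $p_2$ outside the ball, including $p_2$ pushes $p_3$ outside, and so on.
For $\eta>0$ the effect would normally fade by a factor $\lambda$ at each link.
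However, a subset of $K$ points has a squared radius that falls short of $\nu$
by order $1/K$, and this shortfall renews the effect.

\begin{lemma}
\label{lem:chain}
Let $C$ be an $(h/16)$-core-set of $S$. Then $C$ contains the whole chain in
each of the following cases:
\begin{enumerate}
\item[(a)] $\eta=0$ and $k\le h^{-1/2}$;
\item[(b)] $\eta\ge\sqrt h$, $k\le\eta/(16h)$ and $|C|\le1/(4\eta h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $kh\le1/8$. The trial center $h(e_1+\dots+e_k)$ shows that
$r_*^2\le\nu+kh^2\le\nu+h/8$. With $z=c(C)$, it follows that
\begin{equation}
\|z-s\|^2\le(1+h/16)^2(\nu+h/8)<\nu+h/2\qquad(s\in S).
\label{eq:tol}
\end{equation}
Let $x$ be optimal for $C$. Write $x_j$ for the weight of $p_j$, which is zero
if $p_j\notin C$, and set $x_{k+1}=0$. The coordinates $z_j=\ip z{e_j}$ are
\begin{equation}
z_1=bx_1-\lambda x_2,\qquad z_j=x_j-\lambda x_{j+1}\quad(2\le j\le k).
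\label{eq:coord}
\end{equation}
If $p_1\notin C$, then $z_1\le0$ and $\|z-p_1\|^2\ge b^2\ge\nu+2h$, contrary to
\eqref{eq:tol}. Suppose now that $p_1,\dots,p_l\in C$ and $p_{l+1}\notin C$ for
some $1\le l<k$. We will show that $z_l\ge h/2$. Since $z_{l+1}\le0$, this gives
\[
\|z-p_{l+1}\|^2\ge\nu+2\lambda z_l\ge\nu+h/2,
\]
which again contradicts \eqref{eq:tol}.

Put $\theta=(\nu+\|z\|^2-r(C)^2)/2$. The constraints $\|z-s\|\le r(C)$ read
$\ip sz\ge\theta$ for $s\in C\setminus\{p_1\}$, and $\ip{p_1}z\ge\theta+bh$. In
particular,
\begin{equation}
z_1\ge h+\theta/b,\qquad z_j\ge\lambda z_{j-1}+\theta\quad(2\le j\le l).
\label{eq:rec}
\end{equation}
The constraints are tight on the support of $x$. Averaging them with weights $x$
and using \eqref{eq:coord}, we get
\begin{equation}
\|z\|^2=\theta+hbx_1=\theta+h\sum_{j=1}^k\lambda^{j-1}z_j .
\label{eq:energy}
\end{equation}
Let $y=(z_1^2+\dots+z_k^2)^{1/2}$.

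In case (a), \eqref{eq:energy} gives $\theta\ge y^2-h\sqrt k\,y\ge-kh^2/4$. By
\eqref{eq:rec}, $z_l\ge h-k^2h^2/4\ge h/2$.

In case (b), it suffices to prove $\theta\ge\eta h/2$, since \eqref{eq:rec} then
gives $z_j\ge h/2$ for all $j\le l$ by induction. Suppose that
$\theta<\eta h/2$, and let $\chi=x_1+\dots+x_k$. At most $|C|$ decoys carry the
weight $1-\chi$, so $\|z\|^2\ge y^2+(1-\chi)^2/|C|$. Using
\eqref{eq:energy}, $\sum_{j\ge0}\lambda^{2j}\le1/\eta$ and $h\le\eta^2$, we obtain
\[
y^2+\frac{(1-\chi)^2}{|C|}<\frac{\eta h}2+\frac{hy}{\sqrt\eta}
\le\frac{\eta h}2+\frac{h^2}{2\eta}+\frac{y^2}2\le\eta h+\frac{y^2}2 .
\]
Thus $y^2<2\eta h$ and $(1-\chi)^2<\eta h|C|\le1/4$. The second inequality says
that $\chi>1/2$. On the other hand, \eqref{eq:coord} and the first inequality
give
\[
\eta\chi\le\sum_{j=1}^kz_j\le\sqrt k\,y\le\eta/\sqrt8 ,
\]
a contradiction.
\end{proof}

To realize the construction in dimension logarithmic in $N$, we need it to
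tolerate small errors.

\begin{lemma}
\label{lem:stable}
Let $S=\{s_i\}$ and $S'=\{s_i'\}$ be two finite families whose corresponding
squared distances differ by at most $\xi=\eps^2/16$, where $\eps\le1$ and
$r(S)\ge1/2$. If $C'$ is an $\eps$-core-set of $S'$, then the corresponding set
$C$ is a $2\eps$-core-set of $S$.
\end{lemma}

\begin{proof}
The two variances of any probability vector differ by at most $\xi/2$, and hence
so do corresponding squared radii. Let $x$ be optimal for $C'$, and compute
$m(x)$ and $V(x)$ in $S$. Then $V(x)\ge r(C)^2-\xi$, so \eqref{eq:var} gives
$\|m(x)-c(C)\|\le\sqrt\xi$. Applying \eqref{eq:var} in both families, at $s_i$
and at $s_i'$, gives
\[
\|s_i-m(x)\|^2\le\|s_i'-c(C')\|^2+3\xi/2\le(1+\eps)^2r(S)^2+4\xi .
\]
Since $r(S)\ge1/2$, we conclude that
$\|s_i-c(C)\|\le(1+\eps)r(S)+4\xi+\sqrt\xi\le(1+2\eps)r(S)$.
\end{proof}

\subsection{Locating a hidden path}

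Ordinary pointer chasing does not suit our purpose. Its unused pointers form
long chains of their own, whereas Lemma~\ref{lem:chain}(b) needs orthogonal
decoys. We therefore hide one path among edges that are, with high probability,
isolated.

Draw labels $u_1,\dots,u_k\in[U]$ and positions $i_2,\dots,i_k\in[n]$,
independently and uniformly. For $2\le j\le k$, \emph{layer $j$} is a list of
$n$ pairs in $[U]^2$. Its entry $i_j$ is $(u_{j-1},u_j)$, and all other entries
are independent and uniform. Alice receives the even layers, Bob receives the
odd layers, and both know $u_1$. They send messages $\pi_2,\dots,\pi_{k-1}$ in
this order, with $\pi_j$ sent by the owner of layer $j$.

\begin{lemma}
\label{lem:path}
Suppose that the messages have fixed lengths, $H$ bits in total, and that they
determine a set $I\subseteq[n]$ of at most $K$ positions. Then, also for
randomized protocols,
\[
\Pr[i_k\in I]\le\frac Kn+2k\sqrt{\frac{H+k}n}.
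\]
\end{lemma}

\begin{proof}
By averaging, assume that the protocol is deterministic. Let
$\omega_j=(u_1,i_2,u_2,\dots,i_j,u_j)$, and let $\PP$ be the joint law of
$\omega_k$ and the transcript $\pi$. We construct a nearby law $\QQ$ under which
$i_k$ is uniform and independent of $\pi$.

\emph{Step 1: factorization.} An input of a player is \emph{consistent} with
$\pi_{\le l}$ if, given $u_1$ and the other player's messages in $\pi_{\le l}$,
it produces the player's own messages in $\pi_{\le l}$. For a player $Z$,
consider all inputs that have the entries prescribed by $\omega_j$ in $Z$'s
layers up to $j$; later layers are unrestricted. Let $w_Z(j,l)$ be the fraction
of these inputs that are consistent with $\pi_{\le l}$. Given $\omega_k$, the
two inputs are independent and uniform subject to the prescribed entries. Hence
\[
\PP(\omega_k,\pi)=\PP(\omega_k)\,w_{\rm Alice}(k,k-1)\,w_{\rm Bob}(k,k-1).
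\]
With $Z$ the owner of layer $j$, define
\[
\Lambda_j=\frac{w_Z(j,j-1)}{w_Z(j-1,j-1)}\quad(2\le j\le k),\qquad
q_j=\frac{w_Z(j,j)}{w_Z(j,j-1)}\quad(2\le j<k).
\]
Neither layer $j$ nor message $j$ affects the other player's fraction, and
$w_Z(1,1)=1$. The products therefore telescope:
\begin{equation}
\PP=\QQ\prod_{j=2}^k\Lambda_j,\qquad\text{where}\quad
\QQ(\omega_k,\pi)=\PP(\omega_k)\prod_{j=2}^{k-1}q_j .
\label{eq:factor}
\end{equation}
To cover vanishing denominators, after the first zero in the sequence
$\Lambda_2,q_2,\Lambda_3,\dots$ let all later $q_j$ be uniform and all later
$\Lambda_j$ be $1$. This preserves \eqref{eq:factor}.

For given $(\omega_j,\pi_{<j})$, the factor $q_j$ is a probability distribution
of $\pi_j$. So $\QQ$ is the law of the following process. Draw $u_1$ uniformly.
Then, for $j=2,\dots,k$, draw a fresh uniform pair $(i_j,u_j)$ and, if $j<k$,
draw $\pi_j$ from $q_j$. In particular $\QQ[i_k\in I]\le K/n$.

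\emph{Step 2: one factor.} We have $\Lambda_2=1$. Fix $j\ge3$, let $Z$ own layer
$j$, and condition on $\mathcal F=(\omega_{j-2},\pi_{\le j-2})$. This determines
the set of consistent inputs counted by $w=w_Z(j-1,j-1)$, because layer $j-1$
and message $j-1$ belong to the other player. It also determines the event
\[
E_j=\{\Lambda_l\ge1/2\text{ for all }2\le l\le j-2\}.
\]
On $E_j$ we have $w>0$, $\QQ$-almost surely. Let $\mu_i$ be the law of entry $i$
of layer $j$ for a uniform member of that set of inputs. By Bayes' rule,
\[
\Lambda_j=U^2\mu_{i_j}(u_{j-1},u_j).
\]
Relative entropy with respect to a product measure is superadditive, so
$\sum_i\mathrm{KL}(\mu_i\,\|\,\mathrm{unif})\le\ln(1/w)$. Under $\QQ$, the triple
$(u_{j-1},i_j,u_j)$ is uniform and independent of $\mathcal F$. Pinsker's and
Jensen's inequalities give, on $E_j$,
\[
\E_\QQ\big[(1-\Lambda_j)_+\mid\mathcal F\big]
=\frac1n\sum_{i=1}^n\mathrm{TV}(\mu_i,\mathrm{unif})
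\le\sqrt{\frac{\ln(1/w)}{2n}} .
\]
The number $w$ is the product of $\Lambda_lq_l$ over the layers $l\le j-2$ of
$Z$. On $E_j$, therefore, $\ln(1/w)\le k\ln2+\sum_{l=2}^{k-1}\ln(1/q_l)$. The
$\QQ$-expectation of the last sum is a sum of conditional entropies of the
messages, so it is at most $H\ln2$. By Jensen's inequality,
\begin{equation}
\E_\QQ\big[\mathbf 1_{E_j}(1-\Lambda_j)_+\big]\le\sqrt{(H+k)/n}.
\label{eq:one}
\end{equation}

\emph{Step 3: all factors.} We claim that
\[
\Big(1-\prod_j\Lambda_j\Big)_+\le2\sum_{j\ge3}\mathbf 1_{E_j}(1-\Lambda_j)_+ .
\]
If every $\Lambda_j$ is at least $1/2$, this follows from
$(1-\prod_j\Lambda_j)_+\le\sum_j(1-\Lambda_j)_+$. Otherwise the first index with
$\Lambda_j<1/2$ contributes at least $1$ to the right side. By
\eqref{eq:factor}, the $\QQ$-expectation of the left side is
$\mathrm{TV}(\PP,\QQ)$. Thus \eqref{eq:one} gives
$\mathrm{TV}(\PP,\QQ)\le2k\sqrt{(H+k)/n}$, and the lemma follows.
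\end{proof}

\subsection{From two parties to a network}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: parameters.} Set $h=32\eps\le1/64$ and
\[
k=\Big\lfloor\max\Big\{\frac1{64Kh^2},\frac1{\sqrt h}\Big\}\Big\rfloor .
\]
If the first term is the larger, take $\eta=1/(4Kh)$. Then
$16\sqrt h\le\eta\le1/128$ and $k\le\eta/(16h)$. Otherwise take $\eta=0$. In both
cases Lemma~\ref{lem:chain} applies to every $2\eps$-core-set of at most $K$
points. Also,
\[
8\le k\le\frac1{256\eps},\qquad
k=\Omega\Big(\frac1{K\eps^2}+\frac1{\sqrt\eps}\Big).
\]
Let $n=\lfloor(N-D+1)/(k-1)\rfloor$ and $U=20kn^2$. Condition \eqref{eq:regime}
gives $D,k\le N/4$, so $n\ge N/(2k)$.

\emph{Step 2: the points.} Take orthonormal vectors $e_{j,u}$ for $j\in[k]$ and
$u\in[U]$, and draw the layers as above. An entry $(u,u')$ of layer $j$ gives
the point $e_{j,u'}-\lambda e_{j-1,u}$. Add the point $p_1=b\,e_{1,u_1}$. For
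each $j$, at most $2n$ independently drawn labels index the vectors
$e_{j,\cdot}$. The probability that two such labels coincide, for some $j$, is
at most $2kn^2/U=1/10$. If there is no coincidence, the points form a chain with
$e_j=e_{j,u_j}$ together with decoys, and $p_k$ is the point at position $i_k$
of layer $k$.

Now replace the $e_{j,u}$ by fixed unit vectors of $\real^d$ whose pairwise
inner products are at most $\eps^2/512$ in absolute value. Normalized random
sign vectors have this property with positive probability, by Hoeffding's
inequality, because $kU=O(N^2)$ and $d\ge c_1\eps^{-4}\ln N$. The resulting
points are the input, and they come from a fixed list of $N^{O(1)}$ points. The
difference of two points has coefficients of total absolute value at most $4$.
So each squared distance changes by at most $\eps^2/32$.

Suppose that no labels coincide. The radius is then at least $1/2$, since two
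decoys are at distance $\sqrt{2\nu}$. By Lemmas~\ref{lem:stable}
and~\ref{lem:chain}, every $\eps$-core-set of the input with at most $K$ points
contains the point at position $i_k$ of layer $k$.

\emph{Step 3: the tree.} Take a path $v_0,\dots,v_{D-2}$. Attach to $v_0$ one
leaf for each entry of Alice, and to $v_{D-2}$ one leaf for each entry of Bob.
Attach any remaining nodes to $v_0$. These remaining nodes and the nodes of the
path hold copies of $p_1$, which both players know. The tree has diameter $D$.

Fix all the random choices of the algorithm. Alice simulates $v_0$ and its
leaves, and Bob simulates $v_{D-2}$ and its leaves. Divide time into blocks of
$D-2$ rounds. A message sent into the path from one end during a block cannot
affect what the other end sends during that block. Moreover, the interior nodes
have no private input. Thus, knowing what both ends sent into the path in
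earlier blocks, each player can compute everything that his or her end sends in
the current block. Each block is simulated by two messages of at most $DB$ bits.

Let $t\le(\lfloor k/2\rfloor-2)(D-2)$. After at most $k-4$ messages, each player
knows the states of his or her nodes at time $t$. The owner of layer $k$ then
announces the set $I$ of positions in that layer whose leaves include their own
point in their output. If there are more than $K$ such positions, the owner
announces the empty set. Padded with empty messages, this is a protocol as in
Lemma~\ref{lem:path}, and \eqref{eq:regime} gives
\[
H+k\le3k(DB+K\log_2N)\le3k\eps^4N .
\]
If the algorithm is correct at time $t$ and no labels coincide, then $i_k\in I$.
The probability of being correct is therefore at most
\[
\frac1{10}+\frac Kn+2k\sqrt{\frac{H+k}n}
\le\frac1{10}+2k\eps^4+2\sqrt6\,k^2\eps^2<\frac15 .
\]
Finally, $(\lfloor k/2\rfloor-2)(D-2)\ge kD/15$, which proves the theorem.
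\end{proof}

The proof uses only each node's decision about its own point. The bound
therefore holds even if the nodes need not learn the rest of the core-set.

\begin{remark}[Data streams]
A batch of farthest-point queries is answered in one pass over a stream, so
Lemma~\ref{lem:routine} also bounds a number of passes. Conversely, stream
Alice's points and then Bob's. With $B$ bits of memory a pass costs two messages
of $B$ bits, and turning the output into the set $I$ costs two more messages of
$O(K\log N)$ bits. For $\eps,K,d$ as in Theorem~\ref{thm:lower} and
$B+K\log N\le c\eps^4N$ with a small constant $c$, Lemma~\ref{lem:path} gives a
lower bound of $\Omega(1/(K\eps^2)+1/\sqrt\eps)$ passes. In this range the
$O(1/\eps)$ passes of \cite{bc03} are optimal for core-sets of size $O(1/\eps)$.
\end{remark}

\section{Conclusions}

In high dimension, with messages that hold a fixed power $N^\beta$ of a
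sufficiently large number $N$ of points, an $\eps$-core-set of size
$K\ge2/\eps$ costs $\Theta(1/(K\eps^2)+1/\sqrt\eps)$ traversals of the network.
Size and time are inversely proportional up to $K=\eps^{-3/2}$, and beyond that
size the time no longer improves.

Several points remain open. The lower bound covers the smallest size
$\lceil1/\eps\rceil$, but our upper bound does not. We do not know whether the
factor $L^{1/4}$ is necessary when $N$ is superpolynomial in the message size.
Finally, the algorithm uses shared randomness, explicit coordinates and messages
of at least $c_0\eps^{-14}$ points, an exponent we have not optimized. A
practical version should have shorter messages and work through kernel
evaluations alone.

\end{document}
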